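# TURNPIKE THEOREMS FOR CONVEX PROBLEMS WITH AN INTERIOR TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the undiscounted integral of a concave utility along a differential inclusion with compact convex graph. We assume that one trajectory eventually stays in a compact part of the relative interior of the graph, which is weaker than the standing hypothesis of Mammadov's turnpike theorem. If the uncontrollable part of the state converges, we determine the smallest set near which all approximately optimal trajectories spend all but a bounded time. No strict convexity, uniqueness or reachability is required. If the utility is strictly concave, the convergence condition can be dropped, and the turnpike is one quasi-periodic solution. Optimal trajectories follow a one-point or quasi-periodic turnpike on the whole time interval except for two bounded end pieces. A planar example shows that, without an interiority assumption, the time spent away from the optimal stationary point can grow like any power of the horizon below the first.

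*Mathematics Subject Classification.* 49J21, 34A60, 37C70.

*Key words and phrases.* Convex problem; differential inclusion; turnpike property; von Neumann facet; shadowing.

## 1. Introduction

We study the problem

$$\dot x\in a(x),\qquad x(0)=x^0, \tag{1}$$

$$\text{Maximize}:\ J_T(x(\cdot))=\int_0^T u(x(t))\,dt. \tag{2}$$

The set $\Omega\subset R^n$ is compact and convex with non-empty interior, and $x^0\in\Omega$. The mapping $a$ is Hausdorff continuous on $\Omega$, its images are non-empty and compact, and its graph

$$G=\{(x,y):\ x\in\Omega,\ y\in a(x)\}$$

is convex. The utility $u:\Omega\to R$ is continuous and concave.

Mammadov [8] proved that approximately optimal trajectories spend all but a bounded time near one optimal stationary point. His standing hypothesis is that all trajectories remain in a compact subset of $\operatorname{int}\Omega$. He adds four assumptions, recalled in Section 2.1: reachability (A1), strict convexity shared between $a$ and $u$ (A2), non-satiation (A3), and a Slater condition (A4). He points out that the case of several optimal stationary points is difficult.

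The usual route to such theorems combines strict dissipativity with reachability; see [2, 3] and the survey [15]. Zaslavski [16] obtains closeness on the whole middle part of $[0,T]$ for strictly convex integrands, when the optimal stationary pair is interior to the domain. Li and Guglielmi [7] allow a boundary steady state in discrete linear-quadratic problems. They assume exponential reachability and bound the time spent away from that state. Sun and Yuan [14] treat unconstrained linear systems with strongly convex costs, without stabilizability. They prove that an exponential turnpike exists exactly when the uncontrollable part of the state converges, and that it solves a static problem depending on $x^0$. We use the same decomposition and the same kind of static problem.

Without strict convexity, good trajectories approach the von Neumann facet of a supporting price (McKenzie [10]). A set-valued turnpike for a forestry model is given in [5]. Leizarowitz [6] related the convergence of solutions of a convex inclusion to the absence of elliptic solutions. A facet gives only an outer bound for the turnpike, and this bound can be too large (Example 3.2).

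We replace the standing hypothesis of [8] by the weaker Assumption S, which concerns a single trajectory and allows active state constraints. The results are as follows.

* Assume S and that the uncontrollable part of the state converges, as it does under A4. Theorem 3.1 identifies the *smallest* turnpike set, assuming none of A1–A4. It also gives a necessary and sufficient condition for this set to be a point. In that case optimal trajectories stay close to the point on a whole interval $[L,T-L]$, even if it is a boundary stationary point.
* Assume S and that $u$ is strictly concave. Theorem 3.3 gives a quasi-periodic turnpike with no further assumption. Consequently, either one of A1 and A4 can be deleted from the main theorem of [8]. Both can be deleted if the turnpike may be quasi-periodic (Corollary 3.4).
* Assume only A1–A3. Theorem 3.6 shows that the time spent away from the optimal stationary point is $o(T)$, and that no bound $O(T^\alpha)$ with $\alpha<1$ holds in general.

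The main tools are a shadowing estimate that is uniform in $T$ (Lemma 4.2) and a closing lemma for paths on the facet (Lemma 4.6). No rate of approach to the turnpike is claimed.

## 2. Definitions and Main Assumptions

We write $xy$ for the scalar product, $\operatorname{ri}$ for the relative interior, and $D$ for the diameter of $\Omega$. The letter $C$ denotes constants that depend on neither $T$ nor the trajectory.

For $H\subset G$, a *solution in $H$* is an absolutely continuous function on an interval with $(x(t),\dot x(t))\in H$ almost everywhere. A *solution* is a solution in $G$, and it is *complete* if it is defined on $R$. A *trajectory* is a solution on $[0,T]$ with $x(0)=x^0$. Let $X_T$ be the set of trajectories and $J_T^*=\sup_{X_T}J_T$. Put

$$M=\{x\in\Omega:\ 0\in a(x)\},\qquad u^*=\max_M u .$$

The maximizers are the *optimal stationary points*.

**Definition 2.1.** *A trajectory $x\in X_T$ is $\xi$-optimal if $J_T(x)\ge J_T^*-\xi$. It is optimal if this holds with $\xi=0$.*

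**Definition 2.2.** *A non-empty closed set $Q\subset\Omega$ is a turnpike set if for all $\xi\ge0$ and $\varepsilon>0$ there is $K<\infty$ such that*

$$\operatorname{meas}\{t\in[0,T]:\ \operatorname{dist}(x(t),Q)\ge\varepsilon\}\le K$$

*for all $T>0$ and all $\xi$-optimal $x\in X_T$.*

**Assumption S:** *There are a solution $\tilde x$ on $[0,\infty)$ with $\tilde x(0)=x^0$, an integer $k_0\ge0$, and a compact subset of $\operatorname{ri}G$ that contains $(\tilde x(t),\dot{\tilde x}(t))$ for almost all $t\ge k_0$.*

Whenever S is assumed, we use the following notation. The means of $(\tilde x,\dot{\tilde x})$ over $[k_0,T]$ have a cluster point $(\tilde c,0)\in\operatorname{ri}G$ as $T\to\infty$. We place the origin at $\tilde c$. The affine hull of $G$ is then a linear space of the form

$$\mathcal L=\{(x,y):\ y-Ax\in B\},$$

where $A$ is a matrix and $B$ is a subspace of $R^n$. Let $\mathcal C=B+AB+\dots+A^{n-1}B$, and let $\pi$ be the orthogonal projection onto $\mathcal C^\perp$.

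For every solution $x$, the function $\theta=\pi x$ satisfies $\dot\theta=\pi A\theta$. Hence all trajectories have the same *uncontrollable part*

$$z(t)=\pi x(t)=\pi\tilde x(t).$$

This function is bounded on $[0,\infty)$. By the Jordan form, it is the sum of an exponentially decaying term and a trigonometric polynomial $z_c$ that solves the same equation. The mean of $z_c$ is zero, by the choice of origin. The closure $\Theta$ of $z_c(R)$ is a torus, possibly a point, on which the equation defines a translation flow with dense orbits.

We call the problem *unforced* if $z(t)$ converges, that is, if $z_c\equiv0$. This holds when some image of $a$ has an interior point, because then $B=R^n$ and $\pi=0$. It is also necessary for a one-point turnpike set $\{b\}$, because Definition 2.2 and the uniform continuity of $z$ then give $z(t)\to\pi b$.

For an unforced problem put

$$G_0=\{(x,y)\in G:\ \pi x=0\},\qquad u_0=\max\{u(c):\ (c,0)\in G_0\},$$

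and let $M_0$ be the set of maximizers. If $\pi=0$, then $G_0=G$ and $u_0=u^*$. Define

$$P=\{p\in R^n:\ u(x)+py\le u_0\ \text{ for all }(x,y)\in G_0\},$$

$$F=\{(x,y)\in G_0:\ u(x)+py=u_0\ \text{ for all }p\in P\},$$

$$\Pi=\{x(0):\ x\text{ is a complete solution in }F\}.$$

The sets $F$ and $\Pi$ are compact and convex, and $M_0\subset\Pi$.

An *optimal ellipse* is a non-constant solution in $G_0$ of the form $c+v_1\cos\omega t+v_2\sin\omega t$ whose mean utility over a period equals $u_0$.

### 2.1. Theorem 3.1 from [8]

The standing hypothesis of [8] is that, for some closed set $\Omega'\subset\operatorname{int}\Omega$,

$$X_T\neq\emptyset\quad\text{and}\quad x([0,T])\subset\Omega'\qquad\text{for all }T>0,\ x\in X_T. \tag{3}$$

It implies S (Lemma 4.1). The further assumptions are these.

**A1:** *There is $b<\infty$ such that, for every $T$, some $x\in X_T$ has $J_T(x)\ge u^*T-b$.*

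**A2:** *If $x_1\ne x_2$ are in $\Omega$, $\alpha\in(0,1)$ and $x=\alpha x_1+(1-\alpha)x_2$, then*

$$u(x)>\alpha u(x_1)+(1-\alpha)u(x_2)\quad\text{or}\quad \alpha a(x_1)+(1-\alpha)a(x_2)\subset\operatorname{int}a(x).$$

**A3:** *$u(x')>u^*$ for some $x'\in\Omega$.*

**A4:** *$0\in\operatorname{int}a(c)$ for some $c\in\Omega$.*

**Theorem 2.3.** ([8]) *Assume (3), $M\subset\operatorname{int}\Omega$ and A1–A4. Then the optimal stationary point $x^*$ is unique, and:*

1) *$J_T^*\le u^*T+C$ for all $T$;*

2) *$\{x^*\}$ is a turnpike set;*

3) *an optimal trajectory with $x(t_1)=x(t_2)=x^*$ equals $x^*$ on $[t_1,t_2]$.*

## 3. Main results

**Theorem 3.1.** *Assume that S holds and that the problem is unforced. Then:*

1) *$|J_T^*-u_0T|\le C$ for all $T>0$.*

2) *$\Pi$ is a turnpike set, with $K=K_\varepsilon(1+\xi)$ in Definition 2.2. Every turnpike set contains $\Pi$.*

3) *If $x$ is optimal and $x(t_1)=x(t_2)\in M_0$, then $x(t)\in\Pi$ for all $t\in[t_1,t_2]$.*

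4) *$\Pi$ is a single point $x^*$ if and only if $M_0=\{x^*\}$ and there is no optimal ellipse. In that case, for every $\varepsilon>0$ there are $L,\xi>0$ such that, for all $T$ and all $\xi$-optimal $x\in X_T$,*

$$\|x(t)-x^*\|<\varepsilon\qquad\text{for all }t\in[L,T-L].$$

Thus, under S, a one-point turnpike set exists if and only if the problem is unforced, $M_0$ is a point, and there is no optimal ellipse. Assertion 1 shows that A1 follows from (3) and A4.

The next example shows that $\Pi$ can be larger than $M_0$ although no optimal ellipse exists. It also shows that an arbitrary single multiplier does not determine $\Pi$.

**Example 3.2.** Let $\Omega=[-1,1]^2$, $a(x)=\{x_2\}\times[-1,1]$ and $x^0=0$. Assumption S holds with $\tilde x\equiv0$, and $\pi=0$. Consider

$$u_1(x)=\min(x_2,0),\qquad u_2(x)=-\big(\min(x_2,0)\big)^2 .$$

These utilities have the same maximizers. In both cases $M_0=[-1,1]\times\{0\}$ and $0\in P$.

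For $u_1$ we find $P=[-1,0]\times\{0\}$ and $F=G\cap\{x_2=0\}$, so $\Pi=M_0$. For $u_2$ we find $P=\{0\}$ and $F=G\cap\{x_2\ge0\}$, so

$$\Pi=\{x\in\Omega:\ x_2\ge0,\ |x_1|+x_2^2/2\le1\}.$$

In the second case every complete solution in $F$ converges to a stationary point in each time direction. Nevertheless, no proper closed subset of this two-dimensional region is a turnpike set.

### 3.1. Strictly concave utility

Here the problem need not be unforced.

**Theorem 3.3.** *Assume that S holds and that $u$ is strictly concave. Then there is a continuous map $\Phi:\Theta\to\Omega$ such that the quasi-periodic function $x^*(t)=\Phi(z_c(t))$ is a complete solution with the following properties.*

1) *$\big|J_T^*-\int_0^Tu(x^*(t))\,dt\big|\le C$ for all $T>0$.*

2) *For every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $T$, all $\xi\ge 0$ and all $\xi$-optimal $x\in X_T$,*

$$\operatorname{meas}\{t\in[0,T]:\ \|x(t)-x^*(t)\|\ge\varepsilon\}\le K_\varepsilon(1+\xi).$$

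3) *An optimal trajectory that agrees with $x^*(\cdot)$ at $t_1$ and $t_2$ agrees with it on $[t_1,t_2]$.*

4) *For every $\varepsilon>0$ there are $L,\xi>0$ such that $\|x(t)-x^*(t)\|<\varepsilon$ on $[L,T-L]$ for all $T$ and all $\xi$-optimal $x\in X_T$.*

**Corollary 3.4.** *Assume S, A2 and A3. Then the conclusions of Theorem 3.3 hold. If at least one of A1 and A4 also holds, then the optimal stationary point is unique and $x^*(\cdot)$ is identically equal to it.*

Since (3) implies S, the corollary contains Theorem 2.3 and adds assertion 4 to it.

**Example 3.5.** Let $\Omega=[-3,3]^3$, $x^0=(1,0,0)$ and

$$a(x)=\{(-x_2,x_1)\}\times[-1-x_3,\,1-x_3],\qquad u(x)=4x_3-\|x\|^2 .$$

Conditions (3), A2 and A3 hold, and A4 fails. Assumption A1 fails too, since $u^*=3$ while $u\le2$ along trajectories. The turnpike is $x^*(t)=(\cos t,\sin t,1)$.

Under S there remains the case where $z_c\not\equiv0$ and $u$ is not strictly concave. Lemma 4.3 provides a turnpike set in that case, but we do not identify the smallest one.

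### 3.2. Problems without an interior trajectory

Example 3.4 of [8] shows that assertion 1 of Theorem 2.3 can fail when (3) and A4 are both absent. Theorem 3.5 of [8] shows that assertion 2 does not need A4 when $a$ is strictly convex. The next theorem describes what remains true under A2.

**Theorem 3.6.** *Neither S nor A4 is assumed.*

1) *Under A1–A3, the optimal stationary point $x^*$ is unique and assertion 3 of Theorem 2.3 holds. For fixed $\xi\ge0$ and $\varepsilon>0$, uniformly over $\xi$-optimal trajectories,*

$$\operatorname{meas}\{t\in[0,T]:\ \|x(t)-x^*\|\ge\varepsilon\}=o(T).$$

2) *For every $\alpha\in(0,1)$ there is a problem in $R^2$ that satisfies A1–A3, has a strictly concave quadratic utility, and has the following property. For each $\xi\ge0$ there is $\kappa>0$ such that, for all large $T$, every $\xi$-optimal trajectory satisfies $\|x(t)-x^*\|\ge1/2$ on $[0,\kappa T^\alpha]$.*

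## 4. Preliminary results

We use the following standard facts. All solutions have a common Lipschitz constant. If $H\subset G$ is compact and convex, then convex combinations and locally uniform limits of solutions in $H$ are solutions in $H$. The mean of $(x,\dot x)$ over an interval lies in $H$, and its second component tends to zero as the length of the interval grows.

**Lemma 4.1.** *Condition (3) implies Assumption S.*

**Proof:** Let $\sigma(x)$ be the Steiner point of $a(x)$. The Steiner point of a compact convex set lies in its relative interior and is continuous in the Hausdorff metric [13]. By Peano's theorem, the problem $\dot x=\sigma(x)$, $x(0)=x^0$, has a maximal solution in $\operatorname{int}\Omega$. By (3) this solution stays in $\Omega'$, so it is defined on $[0,\infty)$. The set $\{(x,\sigma(x)):x\in\Omega'\}$ is compact, and it lies in $\operatorname{ri}G$ by [12, Theorem 6.8]. ∎

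Assumption S is in force for the rest of this section.

A *chain* (in $H$) is a concatenation of finitely many solutions (in $H$), with jumps allowed at the junctions. We take chains to be right-continuous and write $V(w)$ for the sum of the norms of the jumps of $w$.

The next lemma removes the jumps. Restoring feasibility by mixing with a Slater point is a classical device (Robinson [11]). Here the mixing weight decays geometrically away from the errors, which makes the estimate independent of $T$.

**Lemma 4.2.** *There is a constant $C_0$ with the following property. Let $w$ be a chain on $[0,T]$ with $w(0)=x^0$ and no jumps in $[0,k_0]$. Put*

$$\Delta(w)=V(w)+\int_0^T\|z(t)-\pi w(t)\|\,dt .$$

*Then there is $x\in X_T$ such that*

$$\int_0^T\|x-w\|\,dt\le C_0\Delta(w),\qquad J_T(x)\ge J_T(w)-C_0\Delta(w).$$

**Proof:** We may assume $T>k_0$. By S there is $r>0$ such that, for almost all $t\ge k_0$,

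$$(\tilde x(t),\dot{\tilde x}(t))+g\in G\qquad\text{whenever }g\in\mathcal L,\ \|g\|\le r. \tag{4}$$

Let $m=\lfloor T\rfloor$. For $k_0\le k\le m$, let $V_k$ be the total size of the jumps in $(k,k+1]$, and put

$$e_k=z(k)-\pi w(k),\qquad \delta_k=\|e_k\|+V_k .$$

We have $e_{k_0}=0$. Between jumps, $z-\pi w$ solves $\dot\theta=\pi A\theta$. Hence for $k>k_0$,

$$\|e_k\|\le C\Big(V_{k-1}+\int_{k-1}^k\|z-\pi w\|\,dt\Big),$$

and so $\sum_k\delta_k\le C\Delta(w)$.

For constants $\vartheta\in(0,1)$ and $\Lambda>0$ chosen below, define

$$\lambda_k=\min\Big\{1,\ \Lambda\sum_j\vartheta^{|k-j|}\delta_j\Big\}.$$

Then

$$|\lambda_{k+1}-\lambda_k|\le(\vartheta^{-1}-1)\lambda_k,\qquad(1-\lambda_k)\delta_k\le\lambda_k/\Lambda. \tag{5}$$

The trajectory $x$ will pass at time $k$ through the point

$$q_k=(1-\lambda_k)(w(k)+e_k)+\lambda_k\tilde x(k),$$

which satisfies $\pi q_k=z(k)$. On $[0,k_0]$ put $x=(1-\lambda_{k_0})w+\lambda_{k_0}\tilde x$. This is a solution leading from $x^0$ to $q_{k_0}$.

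Now fix $k\ge k_0$. On $[k,k+1]\cap[0,T]$ put $v=(1-\lambda_k)w+\lambda_k\tilde x$. Let $h_1$ start from $h_1(k)=(1-\lambda_k)e_k$, have jumps opposite to those of $v$, and satisfy $\dot h_1=Ah_1$ between them. Then

$$\|(h_1,\dot h_1)\|\le C(1-\lambda_k)\delta_k .$$

The function $v+h_1$ is absolutely continuous, starts at $q_k$, and satisfies $\dot x-Ax\in B$. Therefore $\pi(v+h_1)=z$.

If $k<m$, it follows that $\mu=q_{k+1}-(v+h_1)(k+1)$ lies in $\ker\pi=\mathcal C$. Explicitly,

$$\mu=(\lambda_k-\lambda_{k+1})\big(w(k+1)-\tilde x(k+1)\big)+(1-\lambda_{k+1})e_{k+1}-h_1(k+1).$$

The projection $I-\pi$ fixes $\mu$ and annihilates $e_{k+1}$. Thus

$$\|\mu\|\le D|\lambda_{k+1}-\lambda_k|+\|h_1(k+1)\|.$$

Since $\mathcal C$ is the reachable subspace of the linear system $\dot h-Ah\in B$, this system has a solution $h_2$ with $h_2(k)=0$, $h_2(k+1)=\mu$ and $\|(h_2,\dot h_2)\|\le C\|\mu\|$. If $k=m$, take $h_2=0$.

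Put $h=h_1+h_2$ and $x=v+h$. We have $(h,\dot h)\in\mathcal L$, and (5) gives

$$\|(h,\dot h)\|\le C(\vartheta^{-1}-1+\Lambda^{-1})\lambda_k ,$$

with $C$ independent of $\vartheta$ and $\Lambda$. Fix these two constants so that the right side is at most $r\lambda_k$. If $\lambda_k=0$, then $x=w$ on this interval. Otherwise (4) gives

$$(x,\dot x)=(1-\lambda_k)(w,\dot w)+\lambda_k\big[(\tilde x,\dot{\tilde x})+(h,\dot h)/\lambda_k\big]\in G .$$

The pieces meet at the points $q_k$, so $x\in X_T$.

On each piece $x(t)\in(1-\lambda_k)w(t)+\lambda_k\Omega$ almost everywhere. Hence $\|x-w\|\le D\lambda_k$, and concavity gives $u(x)\ge u(w)-\lambda_k(\max u-\min u)$. Both estimates now follow from

$$\sum_k\lambda_k\le\Lambda\,\frac{1+\vartheta}{1-\vartheta}\sum_k\delta_k\le C\Delta(w).\qquad∎$$

For solutions $x,w$ on $[s,t]$, define the net gain from replacing $x$ by $w$:

$$\gamma_{s,t}(x,w)=\int_s^t[u(w)-u(x)]-C_0\Big(\|w(s)-x(s)\|+\|w(t)-x(t)\|+\int_s^t\|\pi w-\pi x\|\Big).$$

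A complete solution $x$ is an *extremal* if $\pi x(0)\in\Theta$ and $\gamma_{s,t}(x,w)\le0$ for all $s<t$ and all solutions $w$ on $[s,t]$. The family of extremals is invariant under time shifts and closed under locally uniform limits. Therefore the set $E$ of their values is compact.

**Lemma 4.3.** *We have $\pi E=\Theta$. For every $\varepsilon>0$ there are $L,\delta>0$ such that, for all $T$, all $\xi\ge0$ and all $\xi$-optimal $x\in X_T$, the set*

$$\{t\in[L,T-L]:\ \operatorname{dist}(x(t),E)\ge\varepsilon\} \tag{6}$$

*is covered by at most $\xi/\delta$ intervals of length $2L$. In particular, it is empty if $\xi<\delta$.*

**Proof:** We take the distance to the empty set to be $+\infty$. We claim that there are $L>2k_0$ and $\delta>0$ with this property: if $x\in X_T$ and $t$ belongs to (6), then $\gamma_{s,s'}(x,w)\ge\delta$ for some solution $w$ on some interval $[s,s']\subset(t-L/2,t+L/2)$.

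Otherwise there are counterexamples $x_j,t_j$ with $L_j\to\infty$ and $\delta_j\to0$. A subsequence of $x_j(t_j+\cdot)$ converges to a complete solution $x$, and $\pi x(0)=\lim z(t_j)\in\Theta$. For fixed $w$ the gain is continuous in its first argument, so $x$ is an extremal. This contradicts $\operatorname{dist}(x(0),E)\ge\varepsilon$.

Let $x$ be $\xi$-optimal. Choose a maximal family of points of (6) with mutual distances at least $L$, and let $\nu$ be their number. The corresponding replacements take place on disjoint intervals. Making all of them and applying Lemma 4.2 to the resulting chain, we get $J_T^*\ge J_T(x)+\nu\delta$. Thus $\nu\le\xi/\delta$, and maximality gives the covering.

Taking $T=2L$ and $0<\xi<\delta$ shows that $E\ne\emptyset$. So $\pi E$ is a non-empty compact invariant subset of $\Theta$. All orbits in $\Theta$ are dense, hence $\pi E=\Theta$. ∎

### 4.1. Closing paths on the facet

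In this subsection the problem is unforced, so $\int_0^\infty\|z\|\,dt<\infty$.

**Lemma 4.4.** *The convex set $P$ is non-empty. Fix $p\in\operatorname{ri}P$. For a suitable $N>0$, the convex function*

$$\ell(x,y)=u_0-u(x)-py+N\|\pi x\|$$

*is non-negative on $G$ and vanishes exactly on $F$. Moreover, the function $\varphi(y)=\inf\{\ell(x,y):(x,y)\in G_0\}$ satisfies*

$$\varphi(sk)=o(s)\ \text{ as }s\downarrow0,\qquad\text{for every vector }k\perp P-P. \tag{7}$$

**Proof:** The function $\varphi_0(y)=\inf\{u_0-u(x):(x,y)\in G_0\}$ is proper and convex, with $\varphi_0(0)=0$ and $\partial\varphi_0(0)=P$. Since $(0,0)\in\operatorname{ri}G$, we have $(0,0)\in\operatorname{ri}G_0$, and so $0\in\operatorname{ri}\operatorname{dom}\varphi_0$. By [12, Theorem 23.4], $P\ne\emptyset$ and $\varphi_0'(0;k)=\sup_{p'\in P}p'k$. Since $\varphi(y)=\varphi_0(y)-py$, this proves (7).

Put $f(x,y)=u(x)+py-u_0$, and choose $\kappa>0$ such that $(v,Av)\in G$ for $\|v\|\le\kappa$. Let $(x,y)\in G$ with $s=\|\pi x\|>0$, and let $v=-\kappa\,\pi x/s$. The point $[\kappa(x,y)+s(v,Av)]/(\kappa+s)$ lies in $G_0$, where $f\le0$. Concavity gives $\kappa f(x,y)\le s\max_G|f|$. With $N=1+\max_G|f|/\kappa$ we obtain $\ell\ge\|\pi x\|$ on $G$.

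Clearly $\ell=0$ on $F$. Conversely, let $\ell(x,y)=0$. Then $(x,y)\in G_0$. The affine function $p'\mapsto u(x)+p'y-u_0$ is non-positive on $P$ and vanishes at $p\in\operatorname{ri}P$. So it vanishes on $P$, and $(x,y)\in F$. ∎

We call $\int\ell(x,\dot x)$ the *loss*. For a solution on $[s,t]$,

$$\int_s^t\ell(x,\dot x)=\int_s^t[u_0-u(x)]-p\,(x(t)-x(s))+N\int_s^t\|\pi x\|. \tag{8}$$

**Lemma 4.5.** *For every $\varepsilon>0$ there are $L,\delta>0$ such that every solution on $[t-L,t+L]$ with $\operatorname{dist}(x(t),\Pi)\ge\varepsilon$ has loss at least $\delta$.*

**Proof:** By (8), the loss is continuous under uniform convergence. If the statement failed, a limit of shifted counterexamples would be a complete solution with zero loss and with $x(0)\notin\Pi$. This contradicts Lemma 4.4. ∎

The next lemma is the reason why $\Pi$ is minimal. The function $d$ in its proof is an analogue of the Peierls barrier of Aubry–Mather theory, where relative interiors of sets of multipliers also occur [9]. Describing a convex transitive relation by a cone, as in Step 2, is an idea from utility theory [1].

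**Lemma 4.6.** *Let $x$ be a complete solution in $F$ and let $\eta>0$. Then there is a chain $w$ in $G_0$, on some interval $[0,\tau]$, that contains a time shift of the arc $x|_{[-1,1]}$ and satisfies*

$$\int_0^\tau\ell(w,\dot w)\,dt+V(w)+\|w(\tau)-w(0)\|<\eta .$$

**Proof:** For $b,b'\in\Omega$ and an integer $m\ge1$, put

$$d_m(b,b')=\inf\Big\{\|b-w(0)\|+\int_0^m\ell(w,\dot w)\,dt+V(w)+\|w(m)-b'\|\Big\},$$

where $w$ ranges over chains in $G_0$ on $[0,m]$. The function $d_m$ is jointly convex and 1-Lipschitz in each argument. A constant chain in $M_0$ shows that $0\le d_m\le2D$. Concatenation gives

$$d_{m+m'}(b,b'')\le d_m(b,b')+d_{m'}(b',b'').$$

By the Ellis–Numakura theorem there is an idempotent ultrafilter $\mathcal U$ on the positive integers [4]. It is non-principal, and every bounded sequence $f$ satisfies

$$\lim_{m\to\mathcal U}\ \lim_{m'\to\mathcal U}f(m+m')=\lim_{m\to\mathcal U}f(m). \tag{9}$$

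Let $d=\lim_{m\to\mathcal U}d_m$. This function is non-negative, convex and 1-Lipschitz in each argument. By (9) it satisfies the triangle inequality.

Write $b\rightsquigarrow b'$ if $d(b,b')=0$. This relation is transitive, and its graph is closed and convex. Hence $Z=\{b:\ b\rightsquigarrow b\}$ is compact and convex. Let $\Gamma$ be the closure of the convex cone

$$\{\rho(v'-v):\ \rho\ge0,\ \ v,v'\in Z,\ \ v\rightsquigarrow v'\}.$$

*Step 1. If $c,c'\in M_0$ and $k=c'-c$ is orthogonal to $P-P$, then $c\rightsquigarrow c'$. In particular, $M_0\subset Z$.*

Fix $\lambda\in(0,1)$. For large $m$ put $s=(1-\lambda)/(\lambda m)$, and choose $(v_s,sk)\in G_0$ with $\ell(v_s,sk)=\varphi(sk)$. On $[0,m]$ let

$$w(t)=(1-\lambda)(c+tk/m)+\lambda v_s .$$

Then $(w,\dot w)=(1-\lambda)(c+tk/m,\,0)+\lambda(v_s,sk)\in G_0$. Since $c+tk/m\in M_0$, the loss of $w$ is at most $m\lambda\varphi(sk)=(1-\lambda)\varphi(sk)/s$. By (7), this tends to zero as $m\to\infty$. The end points of $w$ are within $\lambda D$ of $c$ and $c'$. Hence $d(c,c')\le2\lambda D$, and we let $\lambda\to0$.

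*Step 2. If $b,b'\in Z$ and $b'-b\in\Gamma$, then $b\rightsquigarrow b'$.*

Fix $\lambda\in(0,1)$. Choose $\rho\ge0$ and $v\rightsquigarrow v'$ in $Z$ such that

$$\|b'-b-\rho(v'-v)\|\le\lambda .$$

By convexity, $v'$ may be replaced by any point of the segment $[v,v']$. We can therefore increase $\rho$ without changing $\rho(v'-v)$. Arrange that $\rho=m\lambda/(1-\lambda)$ for an integer $m\ge1$.

For $0\le j\le m$ put $b_j=b+j(b'-b)/m\in Z$ and $q_j=(1-\lambda)b_j+\lambda v$. Combining $b_j\rightsquigarrow b_j$ with $v\rightsquigarrow v'$ gives

$$q_j\rightsquigarrow q_j+\lambda(v'-v).$$

For $j<m$, the point on the right is within $\lambda/m$ of $q_{j+1}$. So $d(q_j,q_{j+1})\le\lambda/m$, and therefore $d(q_0,q_m)\le\lambda$. It follows that $d(b,b')\le\lambda(1+2D)$, and we let $\lambda\to0$.

*Step 3. The two ends of $x$.*

Define $x_\pm(s)=\lim_{m\to\mathcal U}x(s\pm m)$. The convergence is locally uniform, so $x_\pm$ are complete solutions in $F$. Since $x$ has zero loss, $d_m(x(s-m),x(s))=d_m(x(s),x(s+m))=0$. The Lipschitz property gives

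$$x_-(s)\rightsquigarrow x(s)\rightsquigarrow x_+(s).$$

In the second relation replace $s$ by $s+m$ and let $m\to\mathcal U$. By (9) we obtain $x_+(s)\rightsquigarrow x_+(s)$. The first relation, with $s-m$, gives $x_-(s)\rightsquigarrow x_-(s)$. Therefore

$$x_\pm(s)\in Z,\qquad x_+(s)-x_-(s)\in\Gamma\qquad\text{for all }s. \tag{10}$$

Along a sequence $S_j\to\infty$, the means of $x_\pm$ over $[0,S_j]$ converge to points $c_\pm$ with $(c_\pm,0)\in F$. Thus $c_\pm\in M_0$. For $p',p''\in P$ we have $(p'-p'')y=0$ on $F$, so $(p'-p'')x(t)$ is constant. Hence $c_--c_+\perp P-P$, and Step 1 gives

$$c_--c_+\in\Gamma. \tag{11}$$

*Step 4. Returning from the right end to the left end.*

Choose $\psi$ in the relative interior of the dual cone $\Gamma^+=\{\psi':\ \psi'k\ge0\text{ for all }k\in\Gamma\}$. If $k\in\Gamma$ and $\psi k=0$, then $k$ is orthogonal to all of $\Gamma^+$, and so $-k\in\Gamma$.

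By (10), the function $s\mapsto\psi\,(x_+(s)-x_-(s))$ is non-negative. By (11), its means over $[0,S_j]$ tend to $\psi\,(c_+-c_-)\le0$. So its infimum is zero. By compactness there is a pair $(b_+,b_-)$ in the closure of $\{(x_+(s),x_-(s)):s\in R\}$ with $\psi\,(b_+-b_-)=0$. By (10), $b_\pm\in Z$ and $b_+-b_-\in\Gamma$. Hence $b_--b_+\in\Gamma$, and Step 2 gives $b_+\rightsquigarrow b_-$.

The points $b_\pm$ are cluster points of $x(t)$ as $t\to\pm\infty$. Choose $t_-<-1$ and $t_+>1$ with $\|x(t_\pm)-b_\pm\|<\eta/3$. Choose also $m$ and a chain showing that $d_m(b_+,b_-)<\eta/3$. The arc $x|_{[t_-,t_+]}$, followed by this chain, is the required $w$. ∎

## 5. Proof of Theorems

### 5.1. Proof of Theorem 3.1

**Assertion 1.** By (8) and the integrability of $\|z\|$, every $x\in X_T$ satisfies

$$\Big|J_T(x)-u_0T+\int_0^T\ell(x,\dot x)\,dt\Big|\le C. \tag{12}$$

Since $\ell\ge0$, this gives the upper bound. For the lower bound we may assume $T>k_0+1$. Let $w=\tilde x$ on $[0,k_0+1)$, and let $w$ equal a fixed point of $M_0$ afterwards. Then $\Delta(w)\le D+\int_0^\infty\|z\|\,dt$, and Lemma 4.2 gives $J_T^*\ge u_0T-C$.

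**Assertion 2.** By (12) and assertion 1, a $\xi$-optimal trajectory has loss at most $C+\xi$. Lemma 4.5 and Fubini's theorem give

$$\operatorname{meas}\{t\in[0,T]:\ \operatorname{dist}(x(t),\Pi)\ge\varepsilon\}\le2L+2L(C+\xi)/\delta .$$

Now let $Q$ be a turnpike set, and suppose that a complete solution $x$ in $F$ has $\operatorname{dist}(x(0),Q)=3\varepsilon>0$. Choose $\sigma\in(0,1]$ such that $\|x(t)-x(0)\|\le\varepsilon$ for $|t|\le\sigma$.

For an integer $j\ge1$, take the chain of Lemma 4.6 with $\eta=1/j$. Let $w_j$, defined on $[0,T_j]$, consist of $\tilde x|_{[0,k_0+1)}$ followed by $j$ copies of this chain. Then $V(w_j)\le D+1$, and the copies have total loss at most $1$. They lie in $G_0$, so $\Delta(w_j)\le C$. Summing (8) over the pieces gives $J_{T_j}(w_j)\ge u_0T_j-C$. These constants do not depend on $j$.

Let $x_j$ be the trajectory obtained from $w_j$ by Lemma 4.2. By assertion 1, it is $\xi_0$-optimal with $\xi_0$ independent of $j$. The chain $w_j$ is at distance at least $2\varepsilon$ from $Q$ for a time at least $2\sigma j$. Also, $\|x_j-w_j\|\ge\varepsilon$ on a set of measure at most $C/\varepsilon$. Hence

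$$\operatorname{meas}\{t:\ \operatorname{dist}(x_j(t),Q)\ge\varepsilon\}\ge2\sigma j-C/\varepsilon\to\infty .$$

This contradicts Definition 2.2, so $\Pi\subset Q$.

**Assertion 3.** Since $\pi x(t_1)=0$, we have $\pi x\equiv0$. Replacing $x$ on $[t_1,t_2]$ by the constant $x(t_1)$ gives another trajectory. Optimality therefore implies $\int_{t_1}^{t_2}[u_0-u(x)]\le0$. By (8), the arc has zero loss. Its periodic extension is a complete solution in $F$, so its values lie in $\Pi$.

**Assertion 4.** By (8), a periodic solution in $G_0$ has mean utility $u_0$ exactly when it is a solution in $F$. Together with $\emptyset\ne M_0\subset\Pi$, this shows that the stated condition is necessary.

Sufficiency is in substance the criterion of Leizarowitz [6], and we include a short proof. Let $M_0=\{x^*\}$. Let $F'\subset F$ be the closed convex hull of all points $(x(t),\dot x(t))$, where $x$ ranges over the complete $C^1$ solutions in $F$. Let $Y$ be the projection of $F'$ to the velocity space. It contains $0$.

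Suppose that a vector $q$ satisfies $qy\le0$ on $Y$. For each of the solutions above, $qx(t)$ is then monotone. The means of $x$ over $[0,T]$ and $[-T,0]$ converge to $x^*$, because their cluster points lie in $M_0$. So both limits of $qx(t)$ equal $qx^*$, and $qx(t)$ is constant. Thus $qy=0$ on $Y$.

It follows that $0\in\operatorname{ri}Y$. By [12, Theorem 6.6], $\operatorname{ri}F'$ contains a point with zero velocity. This point must be $(x^*,0)$. Write the affine hull of $F'$ as

$$\{(x,y):\ H_1(x-x^*)+H_2y=0\}$$

with real matrices $H_1,H_2$.

Assume $\Pi\ne\{x^*\}$. Mollification in time gives a complete $C^1$ solution $x\not\equiv x^*$ in $F$. The bounded function $v=x-x^*$ has a non-zero distributional Fourier transform, and $(H_1+i\omega H_2)\hat v=0$.

At a point $\omega$ in the support of $\hat v$, the matrix $H_1+i\omega H_2$ has a kernel vector $\zeta\ne0$. Indeed, otherwise it would have a smooth left inverse near $\omega$, and $\hat v$ would vanish there. If $\omega=0$, we take $\zeta$ real. Since $(x^*,0)\in\operatorname{ri}F'$, the function

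$$x^*+\epsilon\operatorname{Re}(\zeta e^{i\omega t})$$

is a solution in $F'$ for small $\epsilon>0$. If $\omega=0$, it is a second point of $M_0$, which is impossible. So it is an optimal ellipse. This proves the criterion.

Finally, let $\Pi=\{x^*\}$ and let $x$ be an extremal. Here $\Theta=\{0\}$, so $\pi x\equiv0$. Comparing $x$ with $w\equiv x^*$ and using (8), we obtain

$$\int_s^t\ell(x,\dot x)\le(C_0+\|p\|)\big(\|x(s)-x^*\|+\|x(t)-x^*\|\big).$$

The total loss is therefore finite. By Lemma 4.5, $x(t)\to x^*$ as $|t|\to\infty$. The same inequality now shows that the loss is zero, so $x\equiv x^*$. Thus $E=\{x^*\}$, and Lemma 4.3 with $\xi<\delta$ completes the proof. ∎

**Remark 5.1.** Suppose that S is replaced by A1 and A4, and put $\pi=0$. Then A4 gives $0\in\operatorname{int}\operatorname{dom}\varphi_0$ in Lemma 4.4, and A1 gives the lower bound in assertion 1. The proofs of assertions 1 and 3, and of the first statements in assertions 2 and 4, are otherwise unchanged. This is the classical support argument [2, 10]. Our proofs of minimality and of the estimate on $[L,T-L]$ use S through Lemma 4.2.

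### 5.2. Proof of Theorem 3.3

Put $g(x,x')=2u\big(\frac{x+x'}2\big)-u(x)-u(x')\ge0$. By strict concavity and compactness, $g$ has a positive lower bound on $\{\|x-x'\|\ge\varepsilon\}$ for each $\varepsilon>0$.

Let $x,x'$ be extremals with $\pi x(0)=\pi x'(0)$, so that $\pi x\equiv\pi x'$. Compare each of them with $w=(x+x')/2$ and add the two inequalities:

$$\int_s^tg(x,x')\le C_0\big(\|x(s)-x'(s)\|+\|x(t)-x'(t)\|\big).$$

The integral over $R$ is thus finite. Hence $\|x-x'\|$ tends to zero along some sequences $s_j\to-\infty$ and $t_j\to+\infty$. The inequality then shows that the integral is zero, so $x\equiv x'$.

By this and Lemma 4.3, $\pi:E\to\Theta$ is a continuous bijection of compact sets. Let $\Phi$ be its continuous inverse. The extremal that starts at $\Phi(z_c(0))$ is $x^*(t)=\Phi(z_c(t))$.

For $x\in X_T$, the inequality $\gamma_{0,T}(x^*,x)\le0$ gives

$$J_T(x)-\int_0^Tu(x^*)\,dt\le C_0\Big(2D+\int_0^\infty\|z-z_c\|\,dt\Big).$$

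For the lower bound on $J_T^*$, apply Lemma 4.2 to the chain equal to $\tilde x$ on $[0,k_0+1)$ and to $x^*$ afterwards. This proves assertion 1.

Suppose that $\|x(t)-\Phi(\theta)\|<\varepsilon'$ for a trajectory $x$ and some $\theta\in\Theta$. Then $\|z(t)-\theta\|<\varepsilon'$. For $t$ beyond a threshold depending only on $\varepsilon'$, this gives $\|z_c(t)-\theta\|<2\varepsilon'$. If $\varepsilon'$ is small enough, the uniform continuity of $\Phi$ yields $\|x(t)-x^*(t)\|<\varepsilon$. Assertions 2 and 4 therefore follow from Lemma 4.3, applied with $\varepsilon'$.

In assertion 3 we have $\pi x=\pi x^*$, since these functions agree at $t_1$. Optimality of $x$ and extremality of $x^*$ give

$$\int_{t_1}^{t_2}u(x)\ \ge\ \int_{t_1}^{t_2}u(x^*)\ \ge\ \int_{t_1}^{t_2}u\Big(\frac{x+x^*}2\Big).$$

Hence $\int_{t_1}^{t_2}g(x,x^*)\le0$, and $x=x^*$ on $[t_1,t_2]$. ∎

### 5.3. Proof of Corollary 3.4

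First let $B=R^n$. Then $\pi=0$, the problem is unforced, and $u_0=u^*$. Take $p\in P$. By A3, $p\ne0$.

Suppose that $F$ contains two points with different states, and let $(x,y)\in F$ be their midpoint. Since $u=u^*-py$ on $F$, the first alternative in A2 fails. Hence $y\in\operatorname{int}a(x)$, and $y+\epsilon p\in a(x)$ for small $\epsilon>0$. This contradicts $p\in P$. Therefore $\Pi=M_0$ is a single point, and Theorem 3.1 gives all the claims.

Now let $B\ne R^n$. All images of $a$ have empty interior, so A4 fails and A2 says that $u$ is strictly concave. Theorem 3.3 applies, and the optimal stationary point is unique.

Suppose that A1 holds. Let $\mu$ be the Haar probability measure on $\Theta$. It has full support, and time means along $z_c$ converge to integrals with respect to $\mu$. Thus $c=\int\Phi\,d\mu$ lies in $M$. By A1, assertion 1 of Theorem 3.3 and Jensen's inequality,

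$$u^*\le\int u(\Phi)\,d\mu\le u(c)\le u^*.$$

Strict concavity forces $\Phi\equiv c$, and $c$ is the optimal stationary point. ∎

### 5.4. Proof of Theorem 3.6

**Assertion 1.** Let $\mu$ be a probability measure on $G$ such that

$$\int y\,d\mu=0,\qquad\int u(x)\,d\mu\ge u^*. \tag{13}$$

Its barycenter $(c,0)$ lies in $G$, and Jensen's inequality shows that $c$ is an optimal stationary point. We claim that $x=c$ almost surely.

If not, a half-space in the variable $x$ splits $\mu$ as $\alpha\mu_1+(1-\alpha)\mu_2$, where $0<\alpha<1$ and the barycenters $(x_i,y_i)\in G$ of the probability measures $\mu_i$ have $x_1\ne x_2$. Then

$$u^*\le\alpha u(x_1)+(1-\alpha)u(x_2)\le u(c)=u^*,$$

so A2 gives $0\in\operatorname{int}a(c)$. Take $x'$ from A3 and $y'\in a(x')$. For small $\lambda>0$, the point

$$(1-\lambda)\Big(c,\,-\frac{\lambda y'}{1-\lambda}\Big)+\lambda(x',y')$$

lies in $G$, has zero velocity, and has utility greater than $u^*$. This contradiction proves the claim.

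Applying the claim to the uniform measure on two optimal stationary pairs gives the uniqueness of $x^*$. Next, take an arc of an optimal trajectory that leads from $x^*$ to $x^*$. Comparison with the constant $x^*$ shows that its normalized occupation measure satisfies (13). So the arc is constant.

Finally, take $\xi$-optimal trajectories with horizons $T_j\to\infty$. By A1 and the boundedness of $\Omega$, every weak limit of their normalized occupation measures satisfies (13). Such a limit gives zero mass to the closed set $\{\|x-x^*\|\ge\varepsilon\}$. Hence the fraction of time spent in this set tends to zero.

**Assertion 2.** Choose $\beta\in(0,1]$ with $1/(1+\beta)\ge\alpha$. Let

$$\Omega=[-1,1]\times[-1,0],\qquad x^0=(-1,0),\qquad u(x)=x_1+x_2-\tfrac14\|x\|^2,$$

$$a(x)=\Big\{y:\ |y_1|\le1,\ \ -3\le y_2\le-\big(\max(x_1,0)\big)^{8/\beta}-|y_1|^{1+\beta}\Big\}.$$

The mapping is continuous and its graph is convex. We have $M=[-1,0]^2$, $x^*=0$ and $u^*=0$. Assumption A2 holds by strict concavity, and A3 holds because $u(1,0)>0$. On $\Omega$ we have $|u|\le5/2$ and $\partial u/\partial x_2\ge1$.

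To verify A1, let $T$ be large. Move $x_1$ at constant speed from $-1$ to $T^{-\beta/4}$ during $[0,\sqrt T]$, and keep it fixed afterwards. Take $\dot x_2$ as large as allowed. Then

$$0\le-x_2(t)\le\sqrt T\,(2/\sqrt T)^{1+\beta}+T^{-1}\le5T^{-\beta/2},$$

so this is a trajectory. Consequently

$$J_T^*\ge\tfrac34T^{1-\beta/4}-O(T^{1/2})-O(T^{1-\beta/2})\to+\infty. \tag{14}$$

For bounded $T$ we use the constant trajectory $x^0$. Thus A1 holds.

Fix $\xi$, and let $x$ be $\xi$-optimal with $T$ large. By (14), $J_T(x)>0$, whereas $u\le0$ when $x_1\le0$. So there is a first time $\tau$ with $x_1(\tau)=-1/2$, and $\tau\ge1/2$. Jensen's inequality gives

$$x_2(\tau)\le-\int_0^\tau|\dot x_1|^{1+\beta}dt\le-\rho,\qquad\text{where }\rho=2^{-1-\beta}\tau^{-\beta}.$$

Suppose that $\tau\le T/4$. We construct a competitor that makes the first move more slowly. During $[0,2\tau]$, move $x_1$ at constant speed from $-1$ to $-1/2$, with $\dot x_2$ as large as allowed. This leads to the point $(-1/2,-2^{-\beta}\rho)$. For $t\in[2\tau,T]$ follow

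$$x(t-\tau)+(0,\sigma),\qquad\text{where }\sigma=-2^{-\beta}\rho-x_2(\tau)\ge(1-2^{-\beta})\rho .$$

This is a trajectory, because $a$ does not depend on $x_2$ and $x_2(\cdot)$ is non-increasing.

The utility integral of the competitor over $[2\tau,T]$ exceeds that of $x$ over $[\tau,T-\tau]$ by at least $\sigma T/2$. The remaining parts of the two trajectories have total duration $4\tau$. Hence $\xi\ge\sigma T/2-10\tau$. Since $\tau\ge1/2$, we obtain

$$(10+2\xi)\,\tau^{1+\beta}\ge(1-2^{-\beta})\,2^{-2-\beta}\,T .$$

Thus either this inequality holds or $\tau>T/4$. In both cases $\tau\ge\kappa T^\alpha$, with $\kappa>0$ independent of $T$ and $x$. On $[0,\tau]$ we have $x_1\le-1/2$, so $\|x(t)-x^*\|\ge1/2$. ∎
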